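# Explaining Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who cares about the worst-case input gains nothing from a regression summary of an unrestricted model (Yang, Yoder and Zentefis 2024). I ask what changes if she knows that the model is convex, as many value functions are, but knows no bound on its level or slope. The answer is a threshold in the degree of the regression. With $K$ inputs distributed uniformly on *any* convex body, polynomial least squares of degree $O(K\log K)$ certifies the lowest output to within any fixed fraction of the true model's range. This is optimal up to the logarithm. On a body that differs from a ball by an exponentially small share of its volume, every degree up to $K/500$ is worthless for *every* true model, although degree two gives a finite guarantee on the ball itself.

JEL classification: C50, C65, D81

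Keywords: model explanations, shape restrictions, ordinary least squares, worst-case decisions

## 1 Introduction

A regulator who cannot understand a model may still know something about its shape. She may be unable to follow how a firm reorganizes production under a new rule, yet know that its profit is convex in prices. She may be unable to read a machine-designed mechanism, yet know that incentive compatibility makes utility convex in a participant's valuations (Rochet 1987). Does this knowledge allow her to learn about the worst-off participant from a regression?

Yang, Yoder and Zentefis (2024), henceforth YYZ, provide a framework for this question. A decision maker (DM) sees only an *explanation* of the true model, which is its linear projection onto a finite-dimensional space. She evaluates an action by the worst model with that explanation. The leading explainer is ordinary least squares (OLS) on polynomials of degree $n$. YYZ's Theorem 3 shows that for a *Rawlsian* DM, who also takes the worst case over inputs, no explainer has any value when all bounded measurable models are possible. The reason is that a model can be lowered at a single input without changing its explanation.

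Convexity removes this possibility, since a convex function cannot have a narrow dip. However, it permits another one. A convex model can be lowered at almost every input and raised very steeply near the edge of the input set. If a regression cannot tell the edge from the interior, the two changes cancel in every coefficient. The question is how high the degree must be to prevent this.

I determine the answer up to one logarithm. Suppose that there are $K$ inputs, distributed uniformly on a convex body. Theorem 1 shows that degree of order $K\log K$ is always enough. At that degree, the DM can certify the lowest output to within any fixed fraction of the true model's range, without knowing the range in advance. Beyond that degree, her error falls like $K/n$ up to logarithms, and no faster rate is possible (Proposition 1).

Theorem 2 shows that degree of order $K$ is necessary. After some caps of exponentially small total volume are cut from a ball, there is a convex function that equals $-1$ at almost all inputs and is orthogonal to every polynomial of degree at most $K/500$. Any positive multiple of it can be added to the true model without being noticed. Thus YYZ's impossibility result survives convexity until the regression has exponentially many coefficients.

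**Related Literature** Yang, Yoder and Zentefis (2026) obtain useful explanations for a very ambiguity-averse DM by giving up affine explanations and reporting lower bounds on outcomes directly. Here the explanation remains OLS, and the DM must deduce the lower bound. Combining shape restrictions with observed averages is familiar from partial identification (Manski 1997; Mogstad, Santos and Torgovitsky 2018). My concern is how many averages are needed when there are many covariates.

An OLS explanation is a list of moments. Lasserre and Putinar (2014) and Kousholt and Schulte (2016) recover sets from moments. Lasserre (2011) and de Klerk and Laurent (2018) use polynomial densities to approximate the minimum of a function, and Newman and Shapiro (1964) give the rate $K/n$ for approximating Lipschitz functions on a ball. Error bounds of this kind depend on the size or regularity of the function. They do not settle the present question, because the rival models that the DM must exclude obey no common bound of either kind. To my knowledge, neither side of the threshold was previously known.

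Several ideas in the proofs are borrowed. Combining a subgaussian estimate, Talagrand's (1987) comparison theorem and a mean-width bound is the method of Banaszczyk (1996) and Banaszczyk, Litvak, Pajor and Szarek (1999) for finding lattice points in convex bodies. Their subgaussian estimate uses the lattice structure. Lemma 1 below allows one to be obtained from moments alone. Theorem 2 uses random facets, as in Nazarov (2003), and positive cubature on random nodes, as in Migliorati and Nobile (2018). Proposition 1 uses the Blaschke products of Müntz approximation theory (Newman 1974).

**Outline** Section 2 sets up the problem. Section 3 treats regressions above the threshold, and Section 4 those below it. Section 5 discusses shorter explanations and a consequence for numerical integration. Section 6 concludes. Proofs follow the references.

## 2 Setting

Throughout, $C$ and $c$ denote positive universal constants, which may change from line to line. The Euclidean unit ball of $\mathbb R^K$ is $B$, and $G$ is a standard Gaussian vector in $\mathbb R^K$.

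**Inputs and Outputs** Inputs lie in a *convex body* $X\subset\mathbb R^K$, that is, a compact convex set with nonempty interior, where $K\ge2$. Their distribution $\mu_0$ has a positive density on $X$ whose values differ by a factor of at most $\kappa$. The uniform distribution has $\kappa=1$. Outputs lie in $\mathbb R^M$.

**True Models** Let $\mathcal C$ be the set of bounded convex functions from $X$ to $\mathbb R$. The DM knows only that the true model belongs to $F=\mathcal C^M$. Each member of $\mathcal C$ is bounded, but there is no common bound. Write $\operatorname{osc}f=\sup f-\inf f$.

**Actions and Payoffs** The DM picks $a$ from a finite set $A$ and receives $u(x,y,a)$. This payoff is continuous in $(x,y)$ and nondecreasing in $y$.

**Example 1** (Regulating Firms)**.** Firms face net prices $x\in X$. Under rule $a$, each firm chooses a production plan $z$ and an associated cost $k$ from a complicated set $T_a$. Its profit is $f_a(x)=\sup_{(z,k)\in T_a}(z\cdot x-k)$, which is convex whatever $T_a$ may be. A regulator who protects the hardest-hit firm has $u(x,y,a)=y_a$. If she knows nothing about $T_a$, she has no bound on the level or slope of $f_a$.

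**Explainers and Explanations** Let $\Phi_n$ be the space of polynomials of total degree at most $n$. It has dimension $\binom{K+n}{n}$. The OLS explainer $\Gamma_n$ projects each coordinate of a model orthogonally onto $\Phi_n$ in $L^2(\mu_0)$. Hence

$$\Gamma_nf=\Gamma_ng\quad\Longleftrightarrow\quad \mathbb E[(f(x)-g(x))\,p(x)]=0\ \text{ for all }p\in\Phi_n .$$

**The Rawlsian Regime** As in YYZ, the value of an explanation $\phi$ is

$$R(\phi|\Gamma)=\max_{a\in A}\ \inf_{g\in F:\,\Gamma g=\phi}\ \inf_{x\in X}u(x,g(x),a).$$

If $\phi=\Gamma f$, this value lies between

$$\underline R=\max_{a}\inf_{x,y}u(x,y,a)\qquad\text{and}\qquad\overline R(f)=\max_a\inf_xu(x,f(x),a).$$

The second is the full-information value. The first is the value without an explanation, because all constant models are convex. So convexity alone does nothing for the DM.

**Definition 1.** The *shortfall* of an explainer $\Gamma$ is

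$$S(\Gamma)=\sup\{\inf f-\inf g\ :\ f,g\in\mathcal C,\ \Gamma f=\Gamma g,\ \operatorname{osc}f\le1\}.$$

If the shortfall is finite and the true model is $f$, the explanation proves that no input receives less than $\inf f-S(\Gamma)\operatorname{osc}f$. The condition $\operatorname{osc}f\le 1$ only fixes the units in which error is measured. It is not imposed on the rival model $g$.

**The Shape of the Input Set** If $0$ is interior to $X$, let

$$\|z\|_X=\inf\{s>0:z\in sX\},\qquad\|\theta\|_*=\max_{x\in X}|\theta\cdot x| .$$

Let $\Lambda(X)$ be the infimum of $\mathbb E\|G\|_X\cdot\mathbb E\|G\|_*$ over all invertible affine images of $X$ that contain $0$ in their interior. If $rB\subseteq X\subseteq B$, then $\Lambda(X)\le K/r$. For every convex body,

$$\Lambda(X)\le CK\log K. \tag{1}$$

This is the $MM^*$ estimate of convex geometry. It is classical for centrally symmetric bodies (see Pisier 1989). The general case is in Bizeul (2026), building on Bizeul and Klartag (2025), who obtained $CK\log^3K$. I use (1) only to express the results in terms of $K$.

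## 3 Explanations of High Degree

The first result shows that OLS can serve a Rawlsian DM almost as well as the true model does.

**Theorem 1** (Certifying the Worst Case)**.** *Let $\varepsilon\in(0,1/2]$. For every convex body $X$ and every $\mu_0$ as above, $S(\Gamma_n)\le\varepsilon$ whenever*

$$n\ \ge\ C\,\Lambda(X)\,\frac{\kappa^2}{\varepsilon}\log\frac{\kappa}{\varepsilon}. \tag{2}$$

*In particular, for uniform inputs, degree $CK\log K\cdot\varepsilon^{-1}\log(1/\varepsilon)$ suffices.*

The difficulty is that a rival model can be arbitrarily large near the boundary. A polynomial that approximates a local average well in $L^2(\mu_0)$ may therefore misstate the rival's local average badly.

The proof has three steps. First, shift the rival so that its infimum is zero, and view it as the density of a positive measure. Positivity and matching moments force its Gaussian averages to be close to those of the true model, wherever the Gaussian is centered. Second, if *all* Gaussian averages of a measure are bounded, then each one is almost entirely determined by nearby inputs. Spikes at the boundary cannot then account for an average centered well inside $X$. Third, convexity spreads a low value at one input over a whole neighborhood, where a Gaussian average detects it.

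Although the shortfall concerns only the lowest output, it controls payoffs that depend on the input as well.

**Corollary 1.** *Suppose that $|u(x,y,a)-u(x,y',a)|\le L\max_j|y_j-y'_j|$, and that each coordinate of the true model $f\in F$ happens to be $V$-Lipschitz. Under* (2),

$$R(\Gamma_nf|\Gamma_n)\ \ge\ \overline R(f)-2\varepsilon LV\operatorname{diam}X .$$

The DM need not know $V$, or even that $f$ is Lipschitz. The next result shows that the dependence on $\varepsilon$ in Theorem 1 is right up to its logarithm.

**Proposition 1.** *If $\mu_0$ is uniform on $B$, then $S(\Gamma_n)\ge cK/(K+n)$ for every $n$.*

For the regulator in Example 1, these results mean that a regression of profits on prices can establish that no firm is badly hurt. The regression need not be tailored to the rule or the technology, or to where the worst-off firm is located.

## 4 Explanations of Low Degree

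Proposition 1 shows only that a low-degree regression can be imprecise. One might still expect it to provide some guarantee, and on the ball a quadratic regression does (Section 5.1). A very small change in the input distribution destroys this guarantee.

**Theorem 2** (Futility Below the Threshold)**.** *For every sufficiently large $K$, there is a convex body $X$ with*

$$\tfrac{\sqrt3}{2}B\subseteq X\subseteq B,\qquad \operatorname{vol}X\ge(1-e^{-K/4})\operatorname{vol}B,$$

*that has the following property. If $\mu_0$ is uniform on $X$ and $n\le K/500$, then $S(\Gamma_n)=\infty$. Moreover, for every $(A,u)$ and every $f\in F$,*

$$R(\Gamma_nf|\Gamma_n)=\underline R .$$

The rival models responsible for this result have a simple form.

**Proposition 2.** *For this $X$, this $\mu_0$ and any $n\le K/500$, let $Z$ be a compact subset of the interior of $X$. There is a function*

$$h(x)=-1+\sum_{i=1}^{I}c_i\,(\theta_i\cdot x-b_i)_+,\qquad c_i\ge0,$$

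*such that $h=-1$ on $Z$ and $\Gamma_nh=0$.*

In Example 1, adding $th$ to profits amounts to charging every firm a fee $t$ and granting options that only firms near the boundary exercise. The set $Z$ can contain as large a share of firms as one likes, and $t$ can be arbitrarily large. No regression coefficient changes.

To see why cutting caps matters, note that the boundary of a ball is recognized by the polynomial $|x|^2$. A flat face, in contrast, contains points at a range of distances from the center. When faces point in enough directions, low-degree polynomials cannot distinguish a suitable measure on the faces from a thick spherical shell. In high dimension, that shell holds nearly the whole population. Transfers to the boundary can then imitate a transfer to everyone.

**Corollary 2** (The Threshold)**.** *Let $n^*(X)$ be the least degree with finite shortfall under uniform inputs. For all sufficiently large $K$,*

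$$\frac K{500}\ <\ \sup_Xn^*(X)\ \le\ CK\log K .$$

*Over bodies with $\frac{\sqrt3}2B\subseteq X\subseteq B$, the supremum has order exactly $K$.*

This follows directly from the two theorems and the bounds on $\Lambda(X)$. In terms of the dimension of the space of intelligible models, the worst case requires between $e^{K/100}$ and $(C\log K)^K$ coefficients.

## 5 Discussion

### 5.1 The Choice of Regressors

The exponential cost comes from using polynomials that are unrelated to the input set. If the regressors are adapted to $X$, very few are needed for a finite guarantee.

**Proposition 3.** *Let $\mu_0$ be uniform on $X$, with mean zero. OLS has finite shortfall in each of the following cases:*

1. *$X=B$, and the regressors include $1,x_1,\dots,x_K$ and $|x|^2$.*
2. *$X$ is any convex body, and the regressors include $1,x_1,\dots,x_K$ and the indicator of $X/2$.*

On the body of Theorem 2, one dummy variable added to a linear regression thus provides a guarantee that exponentially many polynomial terms cannot. The dummy covers only a $2^{-K}$ share of the population. It is therefore of little use with observational data, but it is easy to use when the analyst can evaluate the model at inputs of her choice.

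### 5.2 Explanations and Cubature

A *positive cubature of degree $n$* for $X$ is a positive measure on $X$ that agrees with the uniform distribution on $\Phi_n$. The proofs also show how much of $X$ such a measure can avoid.

**Corollary 3.** *Let $\delta\in(0,1)$. Every positive cubature for $X$ of degree at least $C\Lambda(X)/\delta$ gives positive mass to every translate of $\delta X$ contained in $X$. The body of Theorem 2 has a positive cubature of degree $\lfloor K/500\rfloor$ supported on its boundary.*

The first statement is an analogue, for arbitrary positive measures, of the flatness theorem for lattices.

## 6 Conclusion

Convexity alone is worthless to a Rawlsian DM, and so is a regression alone. Together they can be almost as good as full information. In the worst case, this requires a degree roughly equal to the number of inputs, and below that degree the explanation may provide no guarantee at all.

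Two logarithmic gaps remain. I do not know whether the factor $\log K$ in Corollary 2 is necessary, or whether the factor $\log(1/\varepsilon)$ in Theorem 1 is. The analysis also treats coefficients as exact, as YYZ do. It would be useful to know how precisely they must be reported.

## Proofs

I use five standard facts. For the first three, see Artstein-Avidan, Giannopoulos and Milman (2015).

* **(F1) Gaussian concentration.** If $U$ is closed and $\mathbb P[G\in U]\ge1/2$, then $\mathbb P[G\notin U+rB]\le e^{-r^2/2}$.
* **(F2) Dual Sudakov inequality.** If a norm has $\mathbb E\|G\|=w$, then $rB$ is covered by at most $\exp(Cr^2w^2/s^2)$ translates of $\{\|\cdot\|\le s\}$.
* **(F3) Blaschke–Santaló inequality.** An origin-symmetric convex body $Q$ and its polar satisfy $\operatorname{vol}Q\cdot\operatorname{vol}Q^\circ\le(\operatorname{vol}B)^2\le(2\pi e/K)^K$.
* **(F4) Talagrand's comparison theorem** (Vershynin 2018, Corollary 8.6.3). Let $\xi$ have mean zero, with $\mathbb P[|\theta\cdot\xi|>s]\le2e^{-s^2/v^2}$ for all unit vectors $\theta$ and all $s>0$. Then $\mathbb E\sup_{\theta\in T}\theta\cdot\xi\le Cv\,\mathbb E\sup_{\theta\in T}\theta\cdot G$ for every bounded set $T$.
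* **(F5) Spherical caps** (Ball 1997, Lemma 2.2). If $v$ is uniform on the unit sphere $\mathbb S$ and $\theta\in\mathbb S$, then $\mathbb P[v\cdot\theta\ge s]\le e^{-Ks^2/2}$ for $0\le s<1$.

Let $\gamma$ be the density of $G$, and write $\gamma*\sigma(y)=\int\gamma(x-y)\,d\sigma(x)$. In the next two lemmas, $0$ is interior to $X$, $\ell=\mathbb E\|G\|_X$, and $w=\mathbb E\|G\|_*$. Since $\mathbb E|G\cdot x|=\sqrt{2/\pi}\,|x|$, every $x\in X$ satisfies $|x|\le\sqrt{\pi/2}\,w$. Consequently,

$$\|\theta\|_*\le2w|\theta|,\qquad \ell w\ge\sqrt{2/\pi}\;\mathbb E|G|\ge1/2. \tag{3}$$

**Lemma 1.** *Let $t\ge1$ and $n\ge\max\{Ctw,t^2\}$. Let $\sigma$ and $\sigma'$ be finite positive measures on $X$ that agree on $\Phi_n$, and suppose that $\sigma'$ is at most Lebesgue measure. Then, for every $y\in\mathbb R^K$,*

$$\Big|\sqrt{\gamma*\sigma(y)}-\sqrt{\gamma*\sigma'(y)}\Big|\le Ce^{-t^2/8}.$$

*Proof.* I split $\sqrt\gamma$ into pieces, each of which has its frequencies in a small set. That set may be far from the origin. The squared modulus of the piece nevertheless has only low frequencies, so the moments nearly determine its integral.

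**Claim L1.1.** *There is a Borel partition $\Theta_0,\Theta_1,\dots$ of $\mathbb R^K$, with each cell contained in a translate of $\{\|\cdot\|_*\le b\}$ for $b=Ctw$, such that $p_k=\mathbb P[G\in\Theta_k]$ satisfies $\sum_{k\ge1}\sqrt{p_k}\le Ce^{-t^2/8}$.*

Let $U=\{\|\cdot\|_*\le2w\}$. By Markov's inequality, $\mathbb P[G\in U]\ge1/2$. Set $\Theta_0=U+\lceil t\rceil B$. By (3), this lies in $\{\|\cdot\|_*\le6tw\}$.

For each integer $j\ge\lceil t\rceil$, the shell $(U+(j+1)B)\setminus(U+jB)$ has probability at most $e^{-j^2/2}$, by (F1). By (F2), there is a universal $C_1$ such that $(j+1)B$ is covered by at most $e^{j^2/4}$ translates of $\{\|\cdot\|_*\le C_1w\}$. The shell therefore splits into at most $e^{j^2/4}$ cells, each within a translate of $\{\|\cdot\|_*\le(C_1+2)w\}$. By Cauchy–Schwarz, the square roots of their probabilities sum to at most $e^{-j^2/8}$. Summing over $j$ proves the claim.

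Now define

$$\psi_k(z)=(4\pi)^{-K/2}\int_{\Theta_k}e^{i\theta\cdot z/2}\sqrt{\gamma(\theta)}\,d\theta .$$

This normalization of the Fourier transform is unitary and fixes $\sqrt\gamma$. Hence $\int|\psi_k|^2dz=p_k$, and $\sum_k\psi_k=\sqrt\gamma$ uniformly. Fix $y$, and write $\|\psi\|_\sigma^2=\int|\psi(x-y)|^2d\sigma(x)$, and likewise for $\sigma'$.

**Claim L1.2.** *If $n\ge e^3b$, then $\big|\,\|\psi_k\|_\sigma^2-\|\psi_k\|_{\sigma'}^2\big|\le2e^{-n}p_k$ for all $k\ge0$.*

We have

$$|\psi_k(x-y)|^2=(4\pi)^{-K}\iint_{\Theta_k\times\Theta_k}e^{i(\theta-\theta')\cdot x/2}\,e^{-i(\theta-\theta')\cdot y/2}\sqrt{\gamma(\theta)\gamma(\theta')}\,d\theta\,d\theta'.$$

For $x\in X$ and $\theta,\theta'\in\Theta_k$, we have $|(\theta-\theta')\cdot x/2|\le b$. So on $X$, the first exponential is within $b^n/n!\le(eb/n)^n$ of its Taylor polynomial of degree $n-1$. The two measures integrate that polynomial equally, and each has mass at most $\operatorname{vol}X$. Also, $(\int_{\Theta_k}\sqrt\gamma)^2\le p_k\operatorname{vol}\Theta_k$. The difference in the claim is therefore at most

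$$2\,(eb/n)^n\,(4\pi)^{-K}\operatorname{vol}X\cdot\operatorname{vol}\{\|\cdot\|_*\le b\}\cdot p_k .$$

The unit ball of $\|\cdot\|_*$ is the polar of $\operatorname{conv}(X\cup-X)$. By (F3), the last display is at most

$$2\,(eb/n)^n\,(eb/2K)^K\,p_k\ \le\ 2e^{-2n}e^{b/2}p_k\ \le\ 2e^{-n}p_k ,$$

where I used $(es/K)^K\le e^s$. This proves the claim.

Since $\sigma'$ is at most Lebesgue measure, $\|\psi_k\|^2_{\sigma'}\le p_k$. Claim L1.2 then gives $\|\psi_k\|_\sigma^2\le2p_k$. By the triangle inequality in $L^2(\sigma)$ and $L^2(\sigma')$,

$$\big|\,\|\sqrt\gamma\|_\sigma-\|\sqrt\gamma\|_{\sigma'}\big|\le\big|\,\|\psi_0\|_\sigma-\|\psi_0\|_{\sigma'}\big|+3\sum_{k\ge1}\sqrt{p_k}\le\sqrt2\,e^{-n/2}+Ce^{-t^2/8}.$$

The lemma follows because $n\ge t^2$. ■

**Lemma 2.** *Let $\sigma$ be a positive measure on $\mathbb R^K$ with $\gamma*\sigma\le2$ everywhere. For all $y\in\mathbb R^K$ and $t\ge1$,*

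$$\int_{x\notin y+t\ell X}\gamma(x-y)\,d\sigma(x)\le4e^{-ct^2}.$$

*In particular, taking Lebesgue measure gives $\mathbb P[G\notin t\ell X]\le4e^{-ct^2}$.*

*Proof.* Call the integral $\beta$, and assume that $\beta>0$. Note that $\beta\le2$. Draw $x$ from the probability measure $\beta^{-1}\mathbf 1\{x\notin y+t\ell X\}\gamma(x-y)\,d\sigma(x)$, and put $\xi=x-y$. Since $e^{\lambda\cdot z}\gamma(z)=e^{|\lambda|^2/2}\gamma(z-\lambda)$,

$$\mathbb E\,e^{\lambda\cdot\xi}\le\beta^{-1}e^{|\lambda|^2/2}\,\gamma*\sigma(y+\lambda)\le(2/\beta)\,e^{|\lambda|^2/2}\qquad\text{for all }\lambda\in\mathbb R^K.$$

Let $\alpha=\log2/\log(4/\beta)\in(0,1]$. For a unit vector $\theta$, Chernoff's bound and the inequality $\min\{1,z\}\le z^\alpha$ give

$$\mathbb P[|\theta\cdot\xi|>s]\le\min\{1,(4/\beta)e^{-s^2/2}\}\le2e^{-\alpha s^2/2}.$$

Multiply $\xi$ by an independent random sign. The result has mean zero and satisfies the same tail bound, and its expected gauge is at least $\frac12\mathbb E\|\xi\|_X\ge t\ell/2$. Since $\|z\|_X=\sup_{\theta\in X^\circ}\theta\cdot z$, (F4) yields $t\ell/2\le C\ell\sqrt{\log(4/\beta)}$. Rearranging proves the lemma. ■

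**Proof of Theorem 1 (Certifying the Worst Case)** Put $\delta=\varepsilon/(64\kappa^2)$, so that $\delta\le1/128$. Take $t^2=C\log(\kappa/\varepsilon)$, with $C$ large enough that $t\ge1$ and the error bounds in both lemmas are at most $\delta$.

An affine change of the inputs preserves $\mathcal C$, $\Phi_n$ and $\kappa$. We may thus assume that $0$ is interior to $X$ and that $\ell w\le2\Lambda(X)$. Dilations preserve $\ell w$, so we may also assume that $t\ell=\delta$. Then $tw\le2t^2\Lambda(X)/\delta$, and $\Lambda(X)\ge1/2$ by (3). Hence (2) implies the condition on $n$ in Lemma 1.

Let $f,g\in\mathcal C$ satisfy $\Gamma_nf=\Gamma_ng$ and $\inf g<\inf f$. Subtract a common constant and rescale so that

$$\inf g=0,\qquad\sup f=1,\qquad m:=\inf f\in(0,1].$$

It suffices to show that $m\le\varepsilon/2$, because then $m\le\varepsilon(1-m)=\varepsilon\operatorname{osc}f$.

Let $\rho$ be a multiple of the density of $\mu_0$ with $1/\kappa\le\rho\le1$ on $X$. Define measures on $X$ by $d\sigma=g\rho\,dx$ and $d\sigma'=f\rho\,dx$. Lemma 1 gives

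$$\big|\sqrt{\gamma*\sigma}-\sqrt{\gamma*\sigma'}\big|\le\delta\quad\text{everywhere}. \tag{4}$$

In particular, $\gamma*\sigma\le(1+\delta)^2\le2$, so Lemma 2 applies to $\sigma$.

**Claim T1.1.** *$g\le5\kappa$ on $X/2$.*

Let $y\in X/2$. Then $y$ is interior to $X$, and $y+\delta X\subseteq X$. A subgradient at $y$ gives a half-space, with $y$ on its boundary, in which $g\ge g(y)$ at all points of $X$. The vector $y+G$ lies in both this half-space and $y+\delta X$ with probability at least $1/2-\delta$. Since $g\ge0$,

$$2\ge\gamma*\sigma(y)\ge g(y)\,(1/2-\delta)/\kappa,$$

which proves the claim.

Choose $x^*\in X$ with $g(x^*)\le\delta$, and set $y=(1-2\delta)x^*$. For every $z\in X$,

$$y+\delta z=(1-2\delta)x^*+2\delta\,(z/2).$$

Thus $y+\delta X\subseteq X$, and convexity and the claim give $g\le\delta+10\kappa\delta$ on this set. By Lemma 2, the rest of $X$ contributes at most $\delta$ to $\gamma*\sigma(y)$. Therefore

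$$\gamma*\sigma(y)\le12\kappa\delta,\qquad\text{while}\qquad\gamma*\sigma'(y)\ge\frac m\kappa\,\mathbb P[G\in\delta X]\ge\frac m{2\kappa}.$$

By (4), $\sqrt{m/2\kappa}\le\sqrt{12\kappa\delta}+\delta\le4\sqrt{\kappa\delta}$. So $m\le32\kappa^2\delta=\varepsilon/2$. ■

**Proof of Corollary 1** Let $g\in F$ have the same explanation as $f$. Fix $x_0\in X$ and a coordinate $j$. Since $f_j$ is convex and $V$-Lipschitz, it has an affine minorant $q$ with slope at most $V$ and $q(x_0)=f_j(x_0)$. The functions $f_j-q$ and $g_j-q$ belong to $\mathcal C$ and have the same explanation. The first has infimum zero and oscillation at most $2V\operatorname{diam}X$. Theorem 1 gives $g_j(x_0)\ge f_j(x_0)-2\varepsilon V\operatorname{diam}X$. As $x_0$ and $j$ are arbitrary, the result follows from the monotonicity and Lipschitz property of $u$. ■

**Proof of Proposition 1** Let $J=\lfloor n/2\rfloor$ and $\lambda_j=K+2j+1$ for $0\le j\le J$. Define

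$$H(z)=\frac z{(z+1)^4}\prod_{j=0}^J\frac{\lambda_j-z}{\lambda_j+z}.$$

By partial fractions, $H(z)=\int_0^\infty e^{-zs}k(s)\,ds$ for $\operatorname{Re}z\ge0$, where $k$ is real and decays exponentially.

I first show that $\int|k|\le C$. Let $s_0=\sum_j2/\lambda_j$. For real $\omega$,

$$e^{is_0\omega}H(i\omega)=\frac{i\omega}{(1+i\omega)^4}\,e^{i\varphi(\omega)},\qquad 0\le\varphi'(\omega)=\sum_j\frac{2\omega^2}{\lambda_j(\lambda_j^2+\omega^2)}\le\omega^2 .$$

So $e^{is_0\omega}H(i\omega)$ and its derivative are bounded in modulus by $C/(1+|\omega|)$. Plancherel's theorem gives $\int(1+(s-s_0)^2)k(s)^2ds\le C$, and Cauchy–Schwarz then gives $\int|k|\le C$.

Let $k_+$ and $k_-$ be the positive and negative parts of $k$. Define convex functions on $B$ by

$$f(x)=\int_0^\infty\max\{|x|,e^{-s}\}\,k_+(s)\,ds,\qquad g(x)=\int_0^\infty\max\{|x|,e^{-s}\}\,k_-(s)\,ds .$$

Viewing $f-g$ as a function of $r=|x|$, direct integration shows that

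$$\int_0^1(f-g)(r)\,r^{K+2j-1}dr=\frac{H(0)}{\lambda_j}+\frac{H(\lambda_j)}{\lambda_j(\lambda_j-1)}=0\qquad(0\le j\le J).$$

The mean of any $p\in\Phi_n$ over $r\mathbb S$ is a combination of $1,r^2,\dots,r^{2J}$. Hence $\Gamma_nf=\Gamma_ng$. Finally, $\operatorname{osc}f\le\int|k|\le C$, and the product defining $H(1)$ telescopes:

$$\inf f-\inf g=f(0)-g(0)=H(1)=\frac K{16(K+2J+2)}.$$

Dividing $f$ and $g$ by $C$ completes the proof. ■

**Lemma 3.** *Let $K$ be sufficiently large and $n=\lfloor K/500\rfloor$. There is a strictly convex body $X$ that satisfies the inclusions and volume bound of Theorem 2 and has the following property:*

$$p\in\Phi_n,\quad p\ne0,\quad p\ge0\text{ on }\partial X\qquad\Longrightarrow\qquad\int_Xp\,dx>0. \tag{5}$$

*Proof.* Let $D$ be the dimension of the space of restrictions of $\Phi_{2n}$ to $\mathbb S$. Then

$$D\le\binom{K+2n}{2n}\le(251e)^{K/250}\le e^{0.027K}.$$

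Let $\Psi:\mathbb S\to\mathbb R^D$ list an orthonormal basis of this space under the uniform distribution. Rotation invariance gives $|\Psi(v)|^2=D$ for all $v$. Put $N=100D^2$.

**Claim L3.1.** *There are $v_1,\dots,v_N\in\mathbb S$, with $v_i\cdot v_j<1/2$ for $i\neq j$, and weights $\alpha_j>0$, such that $\sum_j\alpha_jp(v_j)$ is the mean of $p$ over $\mathbb S$ for all $p\in\Phi_{2n}$.*

Draw the $v_j$ independently and uniformly. By (F5), the condition on inner products fails with probability at most $N^2e^{-K/8}\le10^4e^{-0.017K}$, which tends to zero. Let

$$d=\frac1N\sum_j\Psi(v_j)-\mathbb E\Psi,\qquad\Sigma=\frac1N\sum_j\Psi(v_j)\Psi(v_j)^{\intercal}.$$

Then $\mathbb E|d|^2\le D/N$ and, in the Frobenius norm, $\mathbb E\|\Sigma-\mathrm{Id}\|^2\le D^2/N$. By Markov's inequality, with probability at least $23/25$ we have both $|d|<1/(2\sqrt D)$ and $\|\Sigma-\mathrm{Id}\|<1/2$. Fix a draw with all three properties, and set

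$$\alpha_j=\frac1N\big(1-\Psi(v_j)^{\intercal}\Sigma^{-1}d\big).$$

These weights are positive, and $\sum_j\alpha_j\Psi(v_j)=\mathbb E\Psi$. This proves the claim.

Let $r_0=\sqrt3/2$, and define

$$X_0=\{x\in B:\ x\cdot v_j\le r_0\text{ for all }j\}.$$

The closed caps $\{x\in B:x\cdot v_j\ge r_0\}$ are disjoint, since a point in two of them would give $\sqrt3\le|v_i+v_j|<\sqrt3$. Hence each disc $W_j=\{x\in B:x\cdot v_j=r_0\}$ lies entirely in $\partial X_0$. By (F5), the caps together occupy a share at most

$$\tau:=Ne^{-3K/8}\le100e^{-0.32K}$$

of each sphere $r\mathbb S$ with $r\le1$. So $X_0$ satisfies the required inclusions and volume bound.

For $r\in[r_0,1]$, let $\nu_r$ be the mixture, with weights $\alpha_j$, of the uniform distributions on the sets $W_j\cap r\mathbb S$.

**Claim L3.2.** *The measure $\nu_r$ agrees on $\Phi_{2n}$ with the uniform distribution on $r\mathbb S$.*

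Consider the operator that sends a function on $\mathbb S$ to the function whose value at $v$ is its average over $\{\theta\in\mathbb S:\theta\cdot v=r_0/r\}$. This operator fixes constants and acts as a scalar on each space of spherical harmonics, by the Funk–Hecke formula. It therefore preserves both means and the space of restrictions of $\Phi_{2n}$. Apply it to $\theta\mapsto p(r\theta)$ and use Claim L3.1.

**Claim L3.3.** *The body $X_0$ has property* (5).

Let $p\in\Phi_n$ be nonzero and nonnegative on $\partial X_0$. Its mean $\bar p(r)$ over $r\mathbb S$ is a polynomial in $r$ of degree at most $n$. For $r\in[r_0,1]$, Claim L3.2 gives $\bar p(r)=\int p\,d\nu_r\ge0$. Let $s(r)=\max_{r\mathbb S}|p|$. Since $|\Psi|^2=D$, Cauchy–Schwarz bounds $s(r)^2$ by $D$ times the mean of $p^2$ over $r\mathbb S$. Applying Claim L3.2 to $p^2$, and using $p\ge0$ on the support of $\nu_r$, we obtain

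$$s(r)^2\le D\int p^2d\nu_r\le D\,s(r)\,\bar p(r),\qquad\text{so}\qquad s(r)\le D\,\bar p(r). \tag{6}$$

Let $I_0=\int_{r_0}^1\bar p(r)Kr^{K-1}dr$. A nonzero polynomial cannot vanish on a shell, so (6) implies that $I_0>0$. The quantity $(\operatorname{vol}B)^{-1}\int_{X_0}p$ differs from $I_0$ by the removal of the caps and the addition of the inner ball $r_0B$.

By (6), the caps contribute at most $\tau DI_0$ in absolute value, and $\tau D\to0$.

The inner ball contributes at most $r_0^K\max_{[0,1]}|\bar p|$. To bound this, expand $\bar p$ in the Legendre polynomials of the interval $[0.95,1]$. The $k$th coefficient is at most $(2k+1)\cdot20\int_{0.95}^1\bar p$ in absolute value. The affine map from $[0.95,1]$ onto $[-1,1]$ sends $[0,1]$ to $[-39,1]$, where the $k$th Legendre polynomial is at most $78^k$ in absolute value. Also, $\int_{0.95}^1\bar p\le0.95^{-K}I_0$. Thus the inner ball contributes at most

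$$20\,(n+1)^2\,78^n\,(r_0/0.95)^K\,I_0\ \le\ 20\,(n+1)^2e^{-0.08K}I_0 .$$

For large $K$, the two contributions total less than $I_0/2$, whatever $p$ is. This proves the claim.

It remains to make the body strictly convex. For $\eta\in(0,1)$, let

$$X_\eta=\{x:(1-\eta)\|x\|_{X_0}+\eta|x|\le1\}.$$

This body is strictly convex, and $X_0\subseteq X_\eta\subseteq B$. Suppose that (5) failed along a sequence $\eta\to0$. Normalize the offending polynomials in any norm on $\Phi_n$, and pass to a convergent subsequence. The limit is nonzero, is nonnegative on $\partial X_0$, and has nonpositive integral over $X_0$. This contradicts Claim L3.3. So $X=X_\eta$ works for small $\eta$. ■

**Proof of Proposition 2** Take $X$ from Lemma 3. It suffices to treat $n=\lfloor K/500\rfloor$. Let $\mathcal H$ be the set of functions $(\theta\cdot x-b)_+$ that vanish on $Z$. Consider the convex cone of linear functionals on $\Phi_n$ generated by the maps $p\mapsto\mathbb E[pq]$ with $q\in\mathcal H$. I claim that it contains $p\mapsto\mathbb E[p]$.

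Otherwise, separation in finite dimensions gives a nonzero $p\in\Phi_n$ such that $\mathbb E[p]\le0$ and $\mathbb E[pq]\ge0$ for all $q\in\mathcal H$. Fix $z\in\partial X$ and an outer normal $\theta$ at $z$. By strict convexity, the caps $\{x\in X:\theta\cdot x>b\}$ shrink to $z$ as $b\uparrow\theta\cdot z$. So $q=(\theta\cdot x-b)_+$ eventually belongs to $\mathcal H$, and $\mathbb E[pq]/\mathbb E[q]\to p(z)$. Hence $p\ge0$ on $\partial X$, which contradicts (5).

There are therefore finitely many $q_i\in\mathcal H$ and $c_i\ge0$ such that $h=-1+\sum_ic_iq_i$ is orthogonal to $\Phi_n$. ■

**Proof of Theorem 2 (Futility Below the Threshold)** Take $X$ from Lemma 3. Fix $f\in F$, an interior point $x$, and $y\in\mathbb R^M$. Apply Proposition 2 with $Z=\{x\}$, and let $g$ be obtained by adding $th$ to each coordinate of $f$. For every $t\ge0$, we have $g\in F$ and $\Gamma_ng=\Gamma_nf$. For large $t$, we also have $g(x)\le y$, so $u(x,g(x),a)\le u(x,y,a)$ for every $a$.

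Since $u$ is continuous and interior points are dense in $X$, the worst case of each action $a$ equals $\inf_{x,y}u(x,y,a)$. Maximizing over $a$ gives $R(\Gamma_nf|\Gamma_n)=\underline R$. Comparing the scalar models $0$ and $th$ gives $S(\Gamma_n)=\infty$. ■

**Proof of Proposition 3** In each case, the span of the regressors contains a function $q\ge0$ with $\mathbb Eq=1$ such that, for some $\eta>0$ and all $g\in\mathcal C$,

$$\mathbb E[qg]-g(0)\le(1-\eta)\big(\mathbb Eg-g(0)\big). \tag{7}$$

In case 2, take $q=2^K\mathbf 1_{X/2}$ and $\eta=1/2$, and use $g(x/2)\le(g(x)+g(0))/2$.

In case 1, take $q=\frac{K+2}2(1-r^2)$, where $r=|x|$. By convexity, the mean of $g-g(0)$ over $r\mathbb S$ equals $r\,m(r)$ for a nondecreasing function $m$. Since $q$ is decreasing, Chebyshev's association inequality under the distribution weighted by $r$ gives

$$\mathbb E[rmq]\le\mathbb E[rm]\,\frac{\mathbb E[rq]}{\mathbb E[r]}=\frac{K+2}{K+3}\,\mathbb E[rm].$$

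This is (7) with $\eta=1/(K+3)$.

Now let $f,g\in\mathcal C$ have the same explanation, with $0\le f\le1$. By (7),

$$\mathbb Eg-g(0)\le\frac{\mathbb Eg-\mathbb E[qg]}\eta=\frac{\mathbb Ef-\mathbb E[qf]}\eta\le\frac1\eta .$$

In particular, $g(0)\ge-1/\eta$. Let $v$ be a subgradient of $g$ at $0$, and put $\tilde g=g-g(0)-v\cdot x$. Then $\tilde g\ge0$ and $\mathbb E\tilde g\le1/\eta$. Since $\mathbb E[xg]=\mathbb E[xf]$,

$$\mathbb E[xx^{\intercal}]\,v=\mathbb E[xf]-\mathbb E[x\tilde g].$$

Thus $|v|$ is bounded by a constant that depends only on $X$. The inequality $g\ge g(0)+v\cdot x$ now bounds $g$ below, uniformly in $f$ and $g$. ■

**Proof of Corollary 3** Choose a universal $t\ge1$ for which the error bounds in Lemmas 1 and 2 are at most $1/10$. As in the proof of Theorem 1, position $X$ so that $\ell w\le2\Lambda(X)$ and $t\ell=\delta$. Let $\sigma'$ be Lebesgue measure on $X$, and let $\sigma$ be the cubature multiplied by $\operatorname{vol}X$.

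Lemma 1 applies and gives $\gamma*\sigma\le2$ everywhere. If $y+\delta X\subseteq X$, it also gives $\gamma*\sigma(y)\ge(\sqrt{0.9}-0.1)^2>1/10$. By Lemma 2, points outside $y+\delta X$ contribute at most $1/10$. Hence $\sigma(y+\delta X)>0$.

For the second statement, (5) and separation show that $p\mapsto\mathbb E[p]$ is a nonnegative combination of evaluations at points of $\partial X$. ■
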